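# Covariate balancing is efficient for almost every shift of the outcome model

Claude

*Autonomous unpublished manuscript*

## Abstract

When the propensity score is unrestricted, root-$n$ estimation of a causal effect requires, in the worst case, an outcome regression with $d/2$ derivatives in $d$ covariates. We show that this requirement is caused by exceptional alignments of the outcome model with the design, and we determine how many such alignments there are. We consider weights that control an integral probability metric (IPM) whose discriminators are single cosine neurons. The weights use neither the outcomes nor a smoothness parameter.

Let the covariate distribution and the propensity score be arbitrary, subject to overlap. Let the outcome regression be $m(\cdot+\tau)$, where $m$ is Hölder of any order $s>0$. Then the estimator is semiparametrically efficient for every $\tau\in\mathbb R^d$ outside a set of Hausdorff dimension at most $d-2s$. For each $a<1/2$, it attains the rate $n^{-a}$ outside a set of dimension at most $d-s/a$. No estimator improves any of these dimensions. For a random shift, a logarithmic moment of the spectrum of $m$ suffices for efficiency in every dimension, and this condition is also sharp.

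## 1 Introduction

Weighting methods estimate a causal effect by making the covariates of the control group resemble those of the treated group. Kong et al. (2023) proposed covariate balancing using the IPM (CBIPM), in which the weights minimize an IPM between the two groups. They proved that the nonparametric version, N-CBIPM, can be consistent with no propensity model and with a small set of discriminators that does not contain the outcome regression. They left its convergence rate open. The question that matters in practice is whether such a model-free method can also support root-$n$ inference.

The minimax answer is negative. If the propensity score is unrestricted and the outcome regression has smoothness $s<d/2$, no estimator is uniformly root-$n$ consistent (Robins et al., 2009). With twenty covariates, ten derivatives are needed. The distributions behind this lower bound are special, however. In them, the propensity score and the outcome regression oscillate together at a very fine scale, and the minimax rate does not say how common this is.

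In this paper we measure how common it is. We fix an arbitrary covariate distribution, propensity score and outcome function $m$, and vary only their relative position. That is, the control regression is $m(\cdot+\tau)$ for some $\tau\in\mathbb R^d$. Such a shift does not make the outcome any smoother, and a small shift does not remove confounding. Nevertheless, for one CBIPM estimator and all $s>0$ and $0<a\le 1/2$,
$$
\dim_H\{\tau:\ \text{the error is not }O_P(n^{-a})\}\le d-\frac sa ,
$$
and the set is empty when the right side is negative. The bound reaches zero at the worst-case exponent $a=s/d$, and it is smaller than $d$ even at $a=1/2$. For a Lipschitz outcome with twenty covariates, the worst-case exponent is $1/20$. Yet the estimator is efficient outside a subset of $\mathbb R^{20}$ of dimension at most 18.

Our contributions are the following.

- We introduce the cosine IPM, which controls the balancing error averaged over shifts. For the corresponding N-CBIPM we prove a root-$n$ bound that is polynomial in $d$.
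- We construct a stabilized CBIPM that is efficient for almost every shift under any positive smoothness, and we bound the dimension of the exceptional shifts at every rate.
- We prove that these dimensions are optimal among all estimators, including those that use the outcomes. We also find the sharp regularity condition for a random shift.

## 2 Preliminaries

### 2.1 Notations and Models

We observe independent copies $(X_i,T_i,Y_i)$, $i\le n$, of $(X,T,Y)$, where $Y=TY(1)+(1-T)Y(0)$. The covariate is bounded and is rescaled to lie in $[0,1]^d$. Its distribution $\mathbb P$ is arbitrary and need not have a density.

We assume ignorability, $T\perp(Y(0),Y(1))\mid X$. We also assume strict overlap, $\eta\le\pi(x)\le1-\eta$ with $\eta>0$, where $\pi(x)=\Pr(T=1\mid X=x)$. The regressions $m_t(x)=\mathbb E(Y(t)\mid X=x)$ belong to $L_2(\mathbb P)$, and the conditional variances of $Y(t)$ are bounded. The target is $\mathrm{ATT}=\mathbb E(Y(1)-Y(0)\mid T=1)$.

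Let $n_0,n_1$ be the group sizes. As in Kong et al. (2023), fix $B\ge\eta^{-2}$. Let $\mathcal W(B)$ be the set of weights that vanish on the treated units, sum to one, and satisfy $0\le w_i\le B/n_0$. Define
$$
\widehat{\mathrm{ATT}}^w=\frac1{n_1}\sum_iT_iY_i-\sum_iw_iY_i,\qquad
\nu^w=\frac1{n_1}\sum_iT_i\delta_{X_i}-\sum_iw_i\delta_{X_i}.
$$
Both are set to zero if $n_0n_1=0$. The balancing error of a function $f$ is $\mathrm{err}^w(f)=\int f\,d\nu^w$. The IPM for a class $\mathcal M$ of discriminators is $d_{\mathcal M}(w)=\sup_{f\in\mathcal M}|\mathrm{err}^w(f)|$. The N-CBIPM minimizes $d_{\mathcal M}$ over $\mathcal W(B)$. All minimizers are chosen measurably.

Put $p=\Pr(T=1)$ and $u(x)=\pi(x)/(1-\pi(x))$. We call an estimator *efficient* if its error equals $n^{-1}\sum_i\psi(X_i,T_i,Y_i)+o_P(n^{-1/2})$, where
$$
\psi=p^{-1}\big\{T\,(Y-m_0(X)-\mathrm{ATT})-(1-T)\,u(X)\,(Y-m_0(X))\big\}.
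$$
It is then asymptotically normal with variance equal to the semiparametric bound of Hahn (1998).

We write $m^\tau=m(\cdot+\tau)$ and $\ell(\omega)=\log(e+|\omega|)$. The symbol $C^s$ denotes the functions on $\mathbb R^d$ that are locally Hölder of order $s>0$, and $\dim_H$ is Hausdorff dimension. For $m\in L_2(\mathbb R^d)$, the spectral measure $S_m$ has density $|\tilde m|^2$, where $\tilde m$ is the unitary Fourier transform.

### 2.2 Review of root-$n$ results

**Balancing weights.** Root-$n$ consistency and efficiency are known when the outcome regression lies in a suitable reproducing kernel Hilbert space (Kallus, 2020; Hirshberg et al., 2019). They are also known under Donsker conditions (Hirshberg and Wager, 2021; J. Kong, 2025). On the Hölder scale these conditions require $s>d/2$. Sant'Anna et al. (2022) and Huling and Mak (2024) balance characteristic functions in a weighted $L_2$ norm, which discounts high frequencies heavily.

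**Lower bounds.** The curse of dimensionality for this problem goes back to Robins and Ritov (1997) and Robins et al. (2009). Armstrong and Kolesár (2021) obtain the rate $n^{-s/d}$ conditionally on the design. Later work treats structure-agnostic models (Balakrishnan et al., 2023), discrete covariates (Zeng et al., 2024), and the role of design smoothness for conditional effects (Hou and Li, 2026). All of these are worst-case statements.

**Generic models.** Besserve et al. (2018) define genericity of causal mechanisms through group actions, for the purpose of causal discovery. Linero (2021) shows that independent priors on the two nuisance functions can make confounding negligible as the dimension grows. Kallus (2020) interprets kernel balancing through a specified Gaussian process prior. To our knowledge, neither efficiency for almost every shift nor the dimension of the exceptional shifts has been studied.

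## 3 Bias and IPM for shifted outcome models

The error of a weighted estimator is
$$
\widehat{\mathrm{ATT}}^w-\mathrm{ATT}=\mathrm{err}^w(m_0)+\frac1{n_1}\sum_iT_i\big(Y_i-m_0(X_i)-\mathrm{ATT}\big)-\sum_iw_i\big(Y_i-m_0(X_i)\big).\tag{1}
$$
For outcome-free weights in $\mathcal W(B)$, the last two terms are $O_P(n^{-1/2})$. The balancing error therefore decides the rate.

Let $\varphi^w(\omega)=\int e^{\mathrm i\omega^\top x}d\nu^w(x)$, so that $|\varphi^w|\le2$. The *cosine IPM* is defined by
$$
\mathcal M_{\cos}=\Big\{\frac{\cos(\omega^\top x+b)}{\sqrt{\ell(\omega)}}:\omega\in\mathbb R^d,\ b\in\mathbb R\Big\},\qquad
d_{\mathcal M_{\cos}}(w)=\sup_\omega\frac{|\varphi^w(\omega)|}{\sqrt{\ell(\omega)}}.
$$

**Proposition 3.1.** *For every $m\in L_2(\mathbb R^d)$ and every $w$,*
$$
\int_{\mathbb R^d}\mathrm{err}^w(m^\tau)^2d\tau=\int|\varphi^w|^2dS_m\le d_{\mathcal M_{\cos}}(w)^2\int\ell\,dS_m.\tag{2}
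$$
*Suppose instead that $m$ is a jointly measurable random field with $\mathbb E\,m(x)m(x')=\int e^{\mathrm i\omega^\top(x-x')}dS_m(\omega)$ for a finite measure $S_m$. Then (2) holds with its left side replaced by the expectation of $\mathrm{err}^w(m)^2$ over $m$.*

Averaging over shifts by Parseval's identity is classical in lattice point problems (Kendall, 1948). It applies here because the weights do not depend on the outcomes, and hence not on $\tau$. Neumann and Reiß (2009) used a similar logarithmically weighted distance between characteristic functions to estimate Lévy processes.

## 4 Covariate balancing using the cosine IPM

### 4.1 Nonparametric CBIPM

By (2), we should balance every frequency, including those far above the resolution $n^{1/d}$ of the sample. There are only about $R^d$ distinguishable frequencies below $R$. Balancing all of them therefore costs a factor of about $\sqrt{d\log R}$.

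**Theorem 4.1.** *Let $\hat w$ be the N-CBIPM weights for $\mathcal M_{\cos}$. There is an absolute constant $C$ such that, for all $n$, $d$, $\mathbb P$ and $\pi(\cdot)$,*
$$
\mathbb E\,d_{\mathcal M_{\cos}}(\hat w)^2\le\frac{C\,d\log(ed)}{\eta^4n}.
$$

Thus the same weights have a root-$n$ balancing error under every stationary outcome model with $\int\ell\,dS_m<\infty$. This includes Matérn fields of every positive smoothness.

### 4.2 Stabilized CBIPM

Efficiency requires a negligible balancing error and small weights. Following the idea of Zubizarreta (2015), we minimize the norm of the weights subject to balance. Put $\kappa=1/(20d)$ and
$$
t_n(\omega)=\begin{cases}n^{-1/2-\kappa},&|\omega|\le n^\kappa,\\[2pt]5B\sqrt{d\log(n+|\omega|)/n},&|\omega|>n^\kappa,\end{cases}
\qquad
\mathcal M_n=\Big\{\frac{\cos(\omega^\top x+b)}{t_n(\omega)}:\omega\in\mathbb R^d,\ b\in\mathbb R\Big\}.
$$
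The *stabilized CBIPM* (S-CBIPM) solves the convex program
$$
\hat w=\operatorname{argmin}\Big\{\sum_iw_i^2:\ w\in\mathcal W(B),\ d_{\mathcal M_n}(w)\le1\Big\}.\tag{3}
$$
If (3) is infeasible, it uses the weights of Theorem 4.1.

**Theorem 4.2.** *Let $m\in L_2(\mathbb R^d)$ satisfy*
$$
\int\log(e+|\omega|)\,dS_m(\omega)<\infty.\tag{4}
$$
*Then the S-CBIPM weights satisfy $\int n\,\mathbb E\,\mathrm{err}^{\hat w}(m^\tau)^2d\tau\to0$, uniformly in $\mathbb P$ and $\pi(\cdot)$.*

*Consequently, if $m_0=m^\tau$ and $\tau$ is drawn from any Lebesgue density, independently of $(X_i,T_i)_i$, then $\widehat{\mathrm{ATT}}^{\hat w}$ is efficient. The same holds if $m_0$ is an independent random field as in Proposition 3.1 that satisfies (4).*

Here $\mathrm{ATT}$ and $\psi$ refer to the realized $m_0$. Condition (4) is weaker than Sobolev smoothness of any positive order, and it permits discontinuities.

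### 4.3 Convergence rates at a fixed shift

Our main result places no distribution on $\tau$. To control all sample sizes at a fixed $\tau$, we recompute the estimator only at the sizes $N_k=\lceil e^{\sqrt k}\rceil$. Let $N(n)$ be the largest $N_k\le n$, and let $\widetilde{\mathrm{ATT}}$ be the S-CBIPM estimator computed from the first $N(n)$ units. Note that $N(n)/n\to1$.

**Theorem 4.3.** *Fix $\mathbb P$, $\pi(\cdot)$ and $m\in C^s$ with $s>0$. For every $a\in(0,1/2]$ there is a Borel set $E_a\subset\mathbb R^d$ such that*
$$
\dim_HE_a\le d-s/a\quad\text{if }s/a\le d,\qquad E_a=\emptyset\quad\text{if }s/a>d,
$$
*and the following hold when $m_0=m^\tau$.*

1. *If $\tau\notin E_{1/2}$, then $\widetilde{\mathrm{ATT}}$ is efficient.*
2. *If $a<1/2$ and $\tau\notin E_a$, then $n^a(\widetilde{\mathrm{ATT}}-\mathrm{ATT})\to0$ in probability.*

In particular, the estimator is efficient for almost every $\tau$ whenever $s>0$, and for every $\tau$ when $s>d/2$. It does not depend on $s$ or $a$.

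**Remark.** The balancing error is linear in $m_0$. Efficiency therefore also holds when $m_0$ is a finite sum of rough components, each with its own non-exceptional shift, plus any function of smoothness greater than $d/2$.

## 5 Lower bounds

In this section an estimator is any measurable function of the data and of $\tau$. It may use the outcomes, and it may be designed for the given $s$ and $a$. Call a model *bounded* if

- $\mathbb P$ has a density between $1/2$ and $2$ on $[0,1]^d$;
- $1/3\le\pi(\cdot)\le2/3$;
- $Y(1)=0$, and $Y(0)\in\{-1,1\}$ has regression $m^\tau$ with $|m|\le1/2$.

**Theorem 5.1.** *Let $a\in(0,1/2]$ and $0<s/a<d$. For every sequence of estimators there exist a bounded model with $m\in C^s$, a Borel set $E$ with $\dim_HE\ge d-s/a$, and a sequence of sample sizes along which*
$$
n^a\,|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\to\infty\quad\text{in probability, for every }\tau\in E.
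$$

Thus $d-s/a$ is the exact minimax dimension of the set of shifts at which the rate $n^{-a}$ fails. One estimator attains it for all $s$ and $a$ simultaneously. The next theorem shows that the logarithm in (4) cannot be weakened.

**Theorem 5.2.** *Let $\rho\ge0$ be nondecreasing with $\rho(t)=o(\log t)$ as $t\to\infty$. For every sequence of estimators there exist a bounded model with a continuous $m\in L_2(\mathbb R^d)$ satisfying $\int\rho(|\omega|)\,dS_m<\infty$, and a sequence of sample sizes along which*
$$
\sqrt n\,|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\to\infty\quad\text{in probability, for almost every }\tau\in[0,1]^d.
$$

## 6 Estimation of the ATE

Exchanging the two groups gives an estimator of the average effect on the controls, $\mathrm{ATC}$. Since $\mathrm{ATE}=p\,\mathrm{ATT}+(1-p)\,\mathrm{ATC}$, we combine the two estimators with weights $n_1/n$ and $n_0/n$. When both are efficient, the delta method gives the efficient influence function
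$$
m_1(X)-m_0(X)-\mathrm{ATE}+\frac{T(Y-m_1(X))}{\pi(X)}-\frac{(1-T)(Y-m_0(X))}{1-\pi(X)}.
$$
Hence Theorem 4.3 holds for the ATE when $m_0$ and $m_1$ are the shifts by $\tau$ of two $C^s$ functions. The exceptional set is the union of the two exceptional sets. The lower bounds also carry over, because in a bounded model $\mathrm{ATC}=-\mathbb E(Y\mid T=0)$ is estimable at the root-$n$ rate, and $p=1/2$ in our constructions.

## 7 Discussions

The requirement of $d/2$ derivatives is the price of root-$n$ inference at every alignment of the outcome model with the design. Any positive smoothness suffices at almost every alignment, and the formula $d-s/a$ connects the two statements.

The results have three limitations.

- Theorem 4.3 is pointwise, and Theorem 5.1 shows that this is unavoidable. If the treatment rule is built from the same fine-scale features that drive the outcome, the actual shift may be exceptional.
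- Under (4) alone we prove efficiency for a random shift. Our statement for almost every fixed shift uses Hölder smoothness.
- Program (3) has infinitely many constraints, and its constants were chosen for the proof. We do not provide an algorithm that is polynomial in $d$.

## Appendix A. Proofs for the upper bounds

Write $\pi_i=\pi(X_i)$, $v_i=(1-T_i)u(X_i)$ and $\xi_i=T_i-v_i$. Given the covariates, each of $(\xi_i)$, $(v_i-\pi_i)$ and $(T_i-\pi_i)$ is a sequence of independent centered variables with ranges of length at most $1/\eta$.

**Proof of Proposition 3.1.** The function $\tau\mapsto\int m(x+\tau)\,d\nu^w(x)$ has Fourier transform $\tilde m\,\varphi^w$, so Plancherel's theorem gives (2). For a random field, expand the square and insert the spectral representation. ∎

**Proof of Theorem 4.1.** The weights $w_i^0=v_i/\sum_jv_j$ belong to $\mathcal W(B)$. Put $Z(\omega)=\sum_i\xi_ie^{\mathrm i\omega^\top X_i}$. Since $Z(0)=n_1-\sum_jv_j$,
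$$
n_1\varphi^{w^0}(\omega)=Z(\omega)-Z(0)\sum_iw^0_ie^{\mathrm i\omega^\top X_i}.
$$
Hence $d_{\mathcal M_{\cos}}(\hat w)\le d_{\mathcal M_{\cos}}(w^0)\le2G/n_1$, where $G=\sup_\omega|Z(\omega)|/\sqrt{\ell(\omega)}$.

For $j\ge1$ let $G_j=\sup\{|Z(\omega)|:\ell(\omega)\le2^j\}$. The functions $e^{\mathrm i\omega^\top x}$ with $\ell(\omega)\le2^j$ have sup-norm $\varepsilon$-covering number at most $(3\sqrt d\,e^{2^j}/\varepsilon)^d$ on $[0,1]^d$, for $\varepsilon\le1$. Dudley's entropy bound, applied conditionally on the covariates, gives
$$
\mathbb EG_j\le C\eta^{-1}\sqrt{n\,2^jd\log(ed)}.
$$
Replacing one unit changes $G_j$ by at most $2/\eta$. The Efron–Stein inequality therefore gives $\operatorname{Var}G_j\le2n/\eta^2$. Since $G^2\le2\sup_j2^{-j}G_j^2$,
$$
\mathbb EG^2\le4\sup_j2^{-j}(\mathbb EG_j)^2+4\sum_j2^{-j}\operatorname{Var}G_j\le C\eta^{-2}nd\log(ed).
$$
The theorem follows because $\Pr(n_1<\eta n/2)\le e^{-\eta n/8}\le8/(\eta n)$ and $d_{\mathcal M_{\cos}}\le2$. ∎

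**Lemma A.1.** *With probability $1-O(n^{-3/2})$, program (3) has a feasible point $w^*$ with $w_i^*\le(1+o(1))v_i/n_1$ for all $i$. The $O$ and $o$ terms depend only on $d$ and $\eta$.*

*Proof.* Condition on the covariates. Divide $[0,1]^d$ into $K=\lceil n^{3\kappa}\rceil^d=O(n^{3/20})$ equal cubes. Let $|c|$ be the number of units in the cube $c$, and call $c$ large if $|c|\ge n^{1/4}$. The other cubes contain $O(n^{2/5})$ units in total. For a unit $i$ in a large cube $c$, put
$$
e_i(\omega)=e^{\mathrm i\omega^\top X_i}-\frac{\sum_{j\in c}\pi_je^{\mathrm i\omega^\top X_j}}{\sum_{j\in c}\pi_j}.
$$
Then $\sum_{i\in c}\pi_ie_i(\omega)=0$ and $|e_i(\omega)|\le\beta(\omega):=\min(2,\sqrt d\,n^{-3\kappa}|\omega|)$.

*Concentration.* Consider $N$ independent centered variables $\zeta_i$ with ranges of length at most $1/\eta$, and complex numbers $z_i$ with $|z_i|\le\beta$. Hoeffding's inequality for the real and imaginary parts gives
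$$
\Big|\sum_i\zeta_iz_i\Big|\le2\beta\eta^{-1}\sqrt{dNL}\tag{A.1}
$$
except with probability $4e^{-4dL}$. We apply (A.1) to the following sums.

- For every $\omega\in n^{-1}\mathbb Z^d$, with $L=L(\omega):=\log(n+|\omega|)$: the sum $\sum_i\xi_ie_i(\omega)$ over all units in large cubes, and $\sum_{i\in c}(v_i-\pi_i)e_i(\omega)$ for each large $c$.
- With $L=\log n$: the sums $\sum_{i\in c}(v_i-\pi_i)$ and $\sum_{i\in c}(T_i-\pi_i)$ for each large $c$, and $\sum_{i\le n}(T_i-\pi_i)$.

We have $\sum_{\omega\in n^{-1}\mathbb Z^d}(n+|\omega|)^{-4d}=O(n^{-2d})$. All these inequalities therefore hold outside an event of probability $O(Kn^{-2d})=O(n^{-3/2})$. Assume from now on that they hold.

*Construction.* We have $n_1\ge(1-o(1))\eta n$. For each large $c$,
$$
\lambda_c:=\frac{\sum_{i\in c}T_i}{\sum_{i\in c}v_i}=1+O\big(\sqrt{\log n/|c|}\big).
$$
Let $n_1'=n_1-O(n^{2/5})$ be the number of treated units in large cubes. Set $w_i^*=\lambda_cv_i/n_1'$ if $i$ lies in a large cube $c$, and $w^*_i=0$ otherwise. These weights sum to one and obey the stated bound. Also $n_0w_i^*\le(1+o(1))(1-\eta)/\eta^2\le B$ for large $n$, so $w^*\in\mathcal W(B)$.

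*Balance.* Since $\sum_{i\in c}(T_i-\lambda_cv_i)=0$ and $\sum_{i\in c}\pi_ie_i(\omega)=0$,
$$
\sum_{i\in c}(T_i-\lambda_cv_i)e^{\mathrm i\omega^\top X_i}=\sum_{i\in c}\xi_ie_i(\omega)-(\lambda_c-1)\sum_{i\in c}(v_i-\pi_i)e_i(\omega).
$$
On the grid, the last term is $O(\sqrt{L(\omega)\log n})$. Sum over the large cubes and divide by $n_1'$. Omitting the treated units in the other cubes changes $\varphi^{w^*}$ by $O(n^{-3/5})$. On the grid we obtain
$$
|\varphi^{w^*}(\omega)|\le(2+o(1))\,\beta(\omega)\,\eta^{-2}\sqrt{dL(\omega)/n}+O\big(n^{-3/5}\sqrt{L(\omega)}\big).\tag{A.2}
$$
Rounding the coordinates of a general $\omega$ toward zero changes $\varphi^{w^*}$ by at most $2d/n$ and does not increase $\beta$ or $L$. So (A.2) holds for all $\omega$.

Because $\beta\le2$, the right side of (A.2) is at most $5B\sqrt{dL(\omega)/n}$ for large $n$. If $|\omega|\le n^\kappa$, it is $O((n^{-1/2-2\kappa}+n^{-3/5})\sqrt{\log n})=o(n^{-1/2-\kappa})$. Thus $|\varphi^{w^*}|\le t_n$, which means $d_{\mathcal M_n}(w^*)\le1$. ∎

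We have $|\varphi^{\hat w}|\le2$ always, and $\log(n+|\omega|)\le C\ell(\omega)$ when $|\omega|>n^\kappa$. Lemma A.1 therefore gives, for the S-CBIPM weights,
$$
n\,\mathbb E|\varphi^{\hat w}(\omega)|^2\le C\big\{n^{-2\kappa}+\ell(\omega)\,\mathbb I(|\omega|>n^\kappa)\big\},\qquad C=C(d,\eta,B).\tag{A.3}
$$

**Lemma A.2.** *For the S-CBIPM and every model of Section 2.1,*
$$
\widehat{\mathrm{ATT}}^{\hat w}-\mathrm{ATT}=\mathrm{err}^{\hat w}(m_0)+\frac1n\sum_i\psi(X_i,T_i,Y_i)+o_P(n^{-1/2}).
$$

*Proof.* As in Hirshberg and Wager (2021), the key step is that the weights approach the inverse propensity weights. Let $g$ be a finite linear combination of functions $\cos(\omega^\top x+b)$. By (A.3), $\mathrm{err}^{\hat w}(g)\to0$ in probability. Moreover,
$$
|\mathrm{err}^{\hat w}(u-g)|\le\Big(\frac1{n_1}+\frac B{n_0}\Big)\sum_i|u-g|(X_i)\to\Big(\frac1p+\frac B{1-p}\Big)\mathbb E|u-g|(X).
$$
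Such $g$ are dense in $L_1(\mathbb P)$, so $\sum_i\hat w_iu(X_i)\to\mathbb E(u(X)\mid T=1)$ in probability.

Put $V=\mathbb E(u(X)\mid T=1)/p=\mathbb Ev_1^2/p^2$. By Lemma A.1 and the minimality of $\hat w$, we have $n\sum_i\hat w_i^2\le V+o_P(1)$. Therefore
$$
n\sum_i\Big(\hat w_i-\frac{v_i}{np}\Big)^2=n\sum_i\hat w_i^2-\frac2p\sum_i\hat w_iu(X_i)+\frac1{np^2}\sum_iv_i^2\le V-2V+V+o_P(1).
$$
Given $(X_i,T_i)_i$, the sum $\sum_i(\hat w_i-v_i/(np))(Y_i-m_0(X_i))$ thus has mean zero and variance $o_P(1/n)$. Substitute this in (1) and use $n_1/n\to p$. ∎

**Proof of Theorem 4.2.** By (2) and (A.3),
$$
\int n\,\mathbb E\,\mathrm{err}^{\hat w}(m^\tau)^2d\tau\le Cn^{-2\kappa}S_m(\mathbb R^d)+C\int_{|\omega|>n^\kappa}\ell\,dS_m\to0.
$$
The integrand therefore tends to zero in Lebesgue measure. Hence $\sqrt n\,\mathrm{err}^{\hat w}(m^\tau)\to0$ in probability under any density for $\tau$. By Fubini's theorem, $m^\tau\in L_2(\mathbb P)$ for almost every $\tau$. Apply Lemma A.2 conditionally on $\tau$. For a random field, use the second part of Proposition 3.1 and condition on $m_0$. ∎

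For the dimension bounds we use two standard facts.

**(F1)** Frostman's lemma and its converse (Mattila, 1995, Chapter 8). Call a probability measure $\mu$ *$D$-dimensional* if, for some $C$, every ball of radius $r$ has mass at most $Cr^D$. A Borel set $E$ with $\dim_HE>D$ carries a $D$-dimensional measure. Conversely, if $\mu$ is $D$-dimensional and $\mu(E)>0$, then $\dim_HE\ge D$.

**(F2)** The Littlewood–Paley decomposition (Triebel, 1983). A compactly supported $m\in C^s$ is a uniformly convergent sum $\sum_{j\ge0}g_j$ of continuous functions. Each $\tilde g_j$ is supported in $\{|\omega|\le2^{j+1}\}$, and $\|g_j\|_\infty+\|g_j\|_2\le C2^{-js}$.

Testing exceptional sets against such measures follows the study of divergence sets in harmonic analysis (Beurling, 1940; Barceló et al., 2011).

**Proof of Theorem 4.3.** Let $F_n(\tau)=\mathrm{err}^{\hat w}(m^\tau)$ at sample size $n$, and define
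$$
E_a=\Big\{\tau:\sum_kN_k^{2a}\,\mathbb EF_{N_k}(\tau)^2=\infty\Big\}.
$$
Each summand is continuous in $\tau$, so $E_a$ is Borel. If $\tau\notin E_a$, then $F_{N(n)}(\tau)=o_P(n^{-a})$. The averages of $\psi$ over $N(n)$ and over $n$ units differ by a term of variance $(1/N(n)-1/n)\mathbb E\psi^2=o(1/n)$. Conclusions 1 and 2 now follow from Lemma A.2.

It remains to bound the size of $E_a$. By countable stability of $\dim_H$, we may restrict $\tau$ to a ball. Multiplying by a smooth cutoff, we may then assume that $m$ has compact support. We claim that for every $D$-dimensional $\mu$ with $0\le D\le d$ and $D>d-s/a$, there is $\varepsilon>0$ such that
$$
\int\mathbb EF_n(\tau)^2d\mu(\tau)\le Cn^{-2a-\varepsilon}.\tag{A.4}
$$

Since $\sum_kN_k^{-\varepsilon}<\infty$, the claim gives $\mu(E_a)=0$. By (F1), this proves $\dim_HE_a\le d-s/a$ when $s/a\le d$. When $s/a>d$, we may take $D=0$ and any point mass for $\mu$, which proves $E_a=\emptyset$.

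To prove (A.4), first let $F\in L_2$ be continuous with $\tilde F$ supported in $\{|\omega|\le R\}$. Then $F=F*\zeta_R$, where $\zeta_R(x)=R^d\zeta(Rx)$ for a fixed Schwartz function $\zeta$. Summing over dyadic annuli gives $\sup_y\int|\zeta_R(\tau-y)|\,d\mu(\tau)\le CR^{d-D}$. By the Cauchy–Schwarz inequality, $|F|^2\le\|\zeta\|_1\,|F|^2*|\zeta_R|$. Hence
$$
\int|F|^2d\mu\le CR^{d-D}\|F\|_2^2.\tag{A.5}
$$

Using (F2), write $F_n=\sum_jF_{n,j}$ with $F_{n,j}(\tau)=\mathrm{err}^{\hat w}(g_j^\tau)$. Let $A_j=(\int\mathbb EF_{n,j}^2\,d\mu)^{1/2}$. The sup-norm bound on $g_j$ gives $A_j\le C2^{-js}$. By (A.5), (2) and (A.3), every $\gamma>d-D$ also satisfies
$$
A_j\le C\,2^{j(\gamma/2-s)}\,n^{-1/2}\big\{n^{-\kappa}+\mathbb I(2^{j+1}>n^\kappa)\big\}.
$$

If $a=1/2$, choose $d-D<\gamma<2s$. Then
$$
\sum_jA_j\le Cn^{-1/2}\big(n^{-\kappa}+n^{-\kappa(s-\gamma/2)}\big).
$$
If $a<1/2$, choose $\max(d-D,2s)<\gamma<s/a$. Use the second bound on $A_j$ when $2^j\le n^{1/\gamma}$ and the first bound otherwise. This gives $\sum_jA_j\le Cn^{-s/\gamma}$, where $s/\gamma>a$. In both cases, Minkowski's inequality yields (A.4). ∎

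## Appendix B. Proofs for the lower bounds

Both constructions superpose independent random perturbations, one for each of a sequence of sample sizes $n^{(k)}$, in the manner of Ritov and Bickel (1990). We call the $k$th perturbation *level $k$*. Let $\Xi$ denote all levels, and let $\Xi_{-k}$ denote all levels but the $k$th. The law of $\Xi$ does not depend on $\tau$.

**Lemma B.1.** *Let $\mu$ be a probability measure on $\mathbb R^d$, and let $\Delta_k>0$ satisfy $(n^{(k)})^a\Delta_k\to\infty$. Suppose that for $\mu$-almost every $\tau$ there are random variables $\theta_k$, independent of $\Xi_{-k}$ and with a common atomless law, such that:*

1. *$\mathrm{ATT}=A_k(\Xi_{-k})\pm\Delta_k(\theta_k+o_P(1))$ as $k\to\infty$, for some function $A_k$ and a deterministic sign;*
2. *given $(\Xi_{-k},\theta_k)$, the law of a sample of size $n^{(k)}$ is within $o(1)$ in total variation of a law that depends only on $\Xi_{-k}$ and $\tau$.*

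*Then for every sequence of estimators there exist a value of $\Xi$, a Borel set of $\mu$-measure one, and a subsequence of $(n^{(k)})$ along which $n^a|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\to\infty$ in probability for every $\tau$ in that set.*

*Proof.* Put $\delta_k=((n^{(k)})^a\Delta_k)^{-1/2}$ and
$$
P_k(\Xi,\tau)=\Pr\big(|\widehat{\mathrm{ATT}}-\mathrm{ATT}|\le\delta_k\Delta_k\mid\Xi\big).
$$
Fix $\tau$ and let $\hat\theta=\pm(\widehat{\mathrm{ATT}}-A_k)/\Delta_k$. Under the approximating law in condition 2, $\hat\theta$ is independent of $\theta_k$. So for every $\varepsilon>0$,
$$
\mathbb EP_k(\Xi,\tau)\le\Pr(|\hat\theta-\theta_k|\le\varepsilon)+o(1)\le\sup_x\Pr(|x-\theta_k|\le\varepsilon)+o(1).
$$
The law of $\theta_k$ is fixed and atomless, so $\mathbb EP_k(\Xi,\tau)\to0$. By bounded convergence, $P_k\to0$ in $L_1$ of the product of the law of $\Xi$ with $\mu$. A subsequence converges almost everywhere, and Fubini's theorem supplies the value of $\Xi$. The conclusion follows since $(n^{(k)})^a\delta_k\Delta_k\to\infty$. ∎

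**Proof of Theorem 5.1.** At each level we use moment matching (Lepski et al., 1999), which Zeng et al. (2024) applied to treatment effects with discrete covariates. We make each level periodic, so that the alignment recurs on a lattice of shifts.

*Step 1: the model.* Let $h$ equal $1$ on $[0,\frac12)\times[0,1)^{d-1}$, equal $-1$ on the rest of $[0,1)^d$, and vanish elsewhere. Let $0\le g\le1$ be smooth and supported in $[\frac14,\frac38]^d$, with $c_g=\int g>0$.

The levels are indexed by $k\ge k_0\ge1$. Step 2 chooses integers with $i_k<j_k$ and $j_k+4<i_{k+1}$. Put
$$
R_k=2^{j_k},\qquad K_k=2^{d(j_k-i_k)},\qquad b_k=2^{-k-1},\qquad\alpha_k=2^{-k-3}R_k^{-s}.
$$
The cells of level $k$ are the cubes $R_k^{-1}(z+[0,1)^d)$, $z\in\mathbb Z^d$. The class $[z]$ of a cell is $z$ modulo $2^{j_k-i_k}$. There are $K_k$ classes, and each occupies volume $1/K_k$ in $[0,1)^d$.

Let $\Lambda_{k+1}$ be the Legendre polynomial of degree $k+1$, which is bounded by one on $[-1,1]$. Draw $\theta_k$ uniformly from $[-1,1]$. Given $\theta_k$, draw independent variables $U_{k,c}$, one for each class $c$, with density $(1+\theta_k\Lambda_{k+1})/2$ on $[-1,1]$. Their moments of order at most $k$ do not depend on $\theta_k$. Define
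$$
f(x)=\prod_k\Big(1+b_k\sum_zU_{k,[z]}\,h(R_kx-z)\Big),\qquad
m(x)=\sum_k\alpha_k\sum_z\frac{g(R_kx-z)}{1+b_kU_{k,[z]}}.
$$
The $k$th factor of $f$ has mean one on each cell of level $k$, and the earlier factors are constant on that cell. Hence $f$ is a density on $[0,1]^d$, and $1/2\le f\le2$. The $k$th term of $m$ has Hölder norm at most $C\alpha_kR_k^s\le C2^{-k}$. So $m\in C^s$, and clearly $|m|\le1/2$.

Let $\Pr(T=1)=1/2$. Let the treated covariates be uniform, and let the control covariates have density $f$. Then $\pi(\cdot)=1/(1+f)$, and this is a bounded model.

*Step 2: the parameters.* We have $\mathbb E[(1+b_kU_{k,c})^{-1}\mid\theta_k]=\beta_k+\gamma_k\theta_k$ for a constant $\beta_k$, where
$$
\gamma_k=\frac12\int_{-1}^1\frac{\Lambda_{k+1}(y)}{1+b_ky}\,dy.
$$
By Rodrigues' formula and integration by parts, $\gamma_k$ is a nonzero multiple of $\int_{-1}^1(1-y^2)^{k+1}(1+b_ky)^{-k-2}dy$. So $\gamma_k\ne0$.

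Given $j_k$, put $\Delta_k=\alpha_kc_g|\gamma_k|$ and $n^{(k)}=\lceil(k/\Delta_k)^{1/a}\rceil$, so that $(n^{(k)})^a\Delta_k\ge k$. Let $K_k$ be the least power of $2^d$ that is at least $(n^{(k)})^{1+2/k}$. This determines $i_k$. For fixed $k$,
$$
i_k/j_k\to1-(1+2/k)\,s/(ad)\qquad\text{as }j_k\to\infty.
$$
Choose $k_0$ so that this limit is positive for all $k\ge k_0$. Starting from $j_{k_0-1}=0$, choose each $j_k$ so large that $i_k/j_k$ is within $1/k$ of its limit and
$$
i_k>k(j_{k-1}+4),\qquad K_k\gamma_k^2\ge k,\qquad n^{(k)}>n^{(k-1)}.
$$

*Step 3: the shifts.* Let the coordinates of $\tau\in[0,1]^d$ have independent binary digits. The digits are zero at the positions in $\bigcup_k(i_k,j_k+4]$ and are fair bits elsewhere. Let $\mu$ be the law of $\tau$. If $i_k<l\le i_{k+1}$, the proportion of fair bits among the first $l$ positions is at least
$$
\frac{i_k}{j_k+4}-\frac{j_{k-1}+4}{i_k},
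$$
which tends to $1-s/(ad)$. A dyadic cube of side $2^{-l}$ therefore has mass at most $2^{-l(d-s/a-o(1))}$. By (F1), every set of positive $\mu$-measure has dimension at least $d-s/a$.

For such a $\tau$ and each $k$, we have $R_k\tau\in2^{j_k-i_k}\mathbb Z^d+t$ for some $t\in[0,\frac1{16}]^d$. By periodicity, level $k$ of $m^\tau$ equals
$$
\alpha_k\sum_z\frac{g(R_kx-z+t)}{1+b_kU_{k,[z]}},
$$
and $h=1$ on the support of $g(\cdot+t)$.

*Step 4: condition 1 of Lemma B.1.* Let $f_-$ and $m_-$ be $f$ and $m$ with level $k$ omitted. Then
$$
\mathrm{ATT}=-\int_{[0,1]^d}m^\tau=-\int_{[0,1]^d}m_-^\tau-\frac{\alpha_kc_g}{K_k}\sum_c\frac1{1+b_kU_{k,c}}.
$$
The average over $c$ is $\beta_k+\gamma_k\theta_k+O_P(K_k^{-1/2})$. Condition 1 follows from $K_k\gamma_k^2\to\infty$.

*Step 5: condition 2.* The law of a treated unit does not involve $\Xi$. For a control unit, the density of $(X,Y)$ at $(x,y)$, with $x$ in cell $z$ and $y=\pm1$, is
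$$
\tfrac12f(x)\big(1+ym^\tau(x)\big)=\tfrac12f_-(x)\Big\{\big(1+b_kU_{k,[z]}h(R_kx-z)\big)\big(1+ym_-^\tau(x)\big)+y\,\alpha_kg(R_kx-z+t)\Big\}.
$$
This is affine in $U_{k,[z]}$. Given $(\Xi_{-k},\theta_k)$, the density of the sample therefore factors over the classes. The factor for class $c$ is the expectation of a polynomial in $U_{k,c}$ whose degree is at most the number of control units in that class.

So the density does not depend on $\theta_k$ on the event that every class contains at most $k$ control units. A unit is a control in a given class with probability at most $1/K_k$. With $n=n^{(k)}$, the complementary event has probability at most
$$
K_k\,(n/K_k)^{k+1}\le1/n.
$$
The law of the sample is thus within $1/n$ in total variation of its law at $\theta_k=0$. Lemma B.1 and Step 3 complete the proof. ∎

**Proof of Theorem 5.2.** Each level hides one frequency among very many. We bound the divergence by the usual second-moment calculation for sparse detection (Ingster and Suslina, 2003).

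*Step 1: the model.* Let $\mathsf c(t)=\cos(2\pi t)$ be the cosine of period one. Fix a smooth compactly supported $0\le\chi\le1$ that equals one on $[0,2]^d$. For increasing sample sizes $n^{(k)}$, put
$$
\alpha_k^2=k/\sqrt{n^{(k)}},\qquad Q_k=\big\lceil\exp\big(3k\sqrt{n^{(k)}}\big)\big\rceil.
$$
Draw $q_k$ uniformly from the integers in $(Q_k,2Q_k]$ and $\phi_k$ uniformly from $[0,1)$, all independently. These ranges of integers are disjoint. Define
$$
r(x)=1+\sum_k\alpha_k\,\mathsf c(q_kx_1+\phi_k),\qquad m(x)=\chi(x)\sum_k\alpha_k\,\mathsf c(q_kx_1).
$$

Write $\|F\|_\rho^2=\int\rho(|\omega|)\,dS_F$. For each $\varepsilon>0$ we have $\rho(|\omega|)\le C_\varepsilon+\varepsilon\ell(\omega)$. Also $\ell(\omega+\omega')\le\ell(\omega)+\ell(\omega')$, and $\tilde\chi$ decays rapidly. Hence $\|\chi\,\mathsf c(qx_1)\|_\rho^2=o(\log q)$ as $q\to\infty$.

Since $\alpha_k^2\log(2Q_k)\le Ck^2$ whatever the value of $n^{(k)}$, we can choose $n^{(k)}$ so large that $\alpha_k\le2^{-k-1}$ and $\alpha_k\|\chi\,\mathsf c(qx_1)\|_\rho\le2^{-k}$ for all $q\in(Q_k,2Q_k]$. Then $m$ is continuous, $|m|\le1/2$, $\|m\|_\rho<\infty$ and $1/2\le r\le3/2$.

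Let $\Pr(T=1)=1/2$. Let the control covariates be uniform, and let the treated covariates have density $r$. This is a bounded model. We apply Lemma B.1 with $a=1/2$ and with $\mu$ uniform on $[0,1]^d$.

*Step 2: condition 1.* Fix $\tau\in[0,1]^d$ and put $\vartheta_k=\phi_k-q_k\tau_1$ modulo one. This variable is uniform and independent of $q_k$ and $\Xi_{-k}$. By orthogonality,
$$
\mathrm{ATT}=-\int_{[0,1]^d}r\,m^\tau=-\frac12\sum_k\alpha_k^2\,\mathsf c(\vartheta_k).
$$
Condition 1 holds with $\theta_k=\mathsf c(\vartheta_k)$ and $\Delta_k=\alpha_k^2/2$. Moreover $\sqrt{n^{(k)}}\,\Delta_k=k/2\to\infty$.

*Step 3: condition 2.* Fix $\Xi_{-k}$ and $\vartheta_k$, and write $n=n^{(k)}$. Take as reference the model $(r_-,m_-)$ with level $k$ omitted. When $q_k=q$, the likelihood ratio of one unit is $1+s_q$, where
$$
s_q=T\,\frac{\alpha_k\,\mathsf c(qX_1+q\tau_1+\vartheta_k)}{r_-(X)}+(1-T)\,\frac{\alpha_kY\,\mathsf c(qX_1+q\tau_1)}{1+Ym_-^\tau(X)}
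$$
and $X_1$ here denotes the first coordinate of $X$. Under the reference law $\mathbb Es_q=0$, and
$$
\mathbb Es_qs_{q'}=\frac{\alpha_k^2}2\int_{[0,1]^d}\Big\{\frac{\mathsf c(qx_1+q\tau_1+\vartheta_k)\,\mathsf c(q'x_1+q'\tau_1+\vartheta_k)}{r_-(x)}+\frac{\mathsf c(qx_1+q\tau_1)\,\mathsf c(q'x_1+q'\tau_1)}{1-m_-^\tau(x)^2}\Big\}dx.
$$
Thus $|\mathbb Es_qs_{q'}|\le2\alpha_k^2$. Bessel's inequality gives $\sum_{q'}(\mathbb Es_qs_{q'})^2\le C$. So for each $q$, at most $Cn^4$ values of $q'$ have $|\mathbb Es_qs_{q'}|>n^{-2}$.

The chi-square divergence of the mixture over $q_k$ from the reference law is therefore
$$
\frac1{Q_k^2}\sum_{q,q'}(1+\mathbb Es_qs_{q'})^n-1\le e^{1/n}-1+\frac{Cn^4e^{2n\alpha_k^2}}{Q_k}\le e^{1/n}-1+Cn^4e^{-k\sqrt n}\to0.
$$
The bound is uniform in $\Xi_{-k}$ and $\vartheta_k$. Averaging over $\vartheta_k$ given $\theta_k$ proves condition 2, and Lemma B.1 completes the proof. ∎
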